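# A Short Convergence Proof for the Accelerated Linearized Primal-Dual Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khalafi and Boob (2023) introduced the accelerated linearized primal-dual (ALPD) method for convex-strongly-concave saddle point problems with nonlinear coupling. We give a short proof of their main theorem, for the same algorithm and for all step sizes that the theorem allows. Both updates of the method are ordinary projected gradient steps on suitable surrogate functions. One elementary estimate, used twice, then bounds the gap, and the remaining terms are minus a sum of squares. The resulting bound needs two fewer step-size conditions than the original. The same argument covers the inexact ALPD method.

## 1. Introduction

Smoothing a nonsmooth convex objective or penalty often leads to a saddle point problem (SPP)

$$\min_{x\in X}\max_{y\in Y}\ \mathcal L(x,y):=f(x)+\phi(x,y)-g(y), \tag{1}$$

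in which $f$ is convex, $\phi$ is convex-concave and $g$ is strongly convex.

For bilinear $\phi$, Chambolle and Pock (2011) solved such problems by alternating proximal steps, and Chen et al. (2014) added Nesterov's acceleration for $f$. Hamedani and Aybat (2021) handled nonlinear $\phi$ by extrapolating $\nabla_y\phi$. The ALPD method of Khalafi and Boob (2023), cited below as KB, combines these features and uses only gradients and projections. Their main result, Theorem 4.3, bounds its gap under general step-size conditions. It yields the rate $\mathcal O(1/K^2+L_{xx}/K)$, where $L_{xx}$ is the smoothness constant of $\phi$ in $x$.

The proof in KB carries the averaging and the extrapolation together through a recursion for the gap. We remove both before estimating any distances. Our contributions are as follows (see also Table 1).

1. We reduce the theorem to the basic estimate for the unaccelerated projected gradient method. The whole proof, including that estimate, is in Appendices A and B.1.
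2. We obtain a bound that does not need the last two step-size conditions of KB. This is useful because the step-size policy printed in KB violates one of them at $t=2$. Our bound covers that policy too.
3. We treat the inexact ALPD method by changing one inequality in the proof.

**Table 1.** The two proofs of the main theorem.

| | KB | This paper |
|---|---|---|
| Auxiliary results | Lemmas A.1, 4.1, 4.2 and Proposition B.1 | Lemma 3.1 |
| Acceleration | recursion for the gap at averaged points | a smoother minorant of $f$ |
| Extrapolation | carried through an induction; four Young inequalities | one identity and one square |
| Last iteration | separate estimate | same as the other iterations |
| Conditions (5) | required | optional |

### 1.1. Related works

**Bilinear case:** Xie and Shi (2019) proved an $\mathcal O(1/K^2)$ rate with a strongly convex dual function. Driggs et al. (2024) analyzed an accelerated Condat–Vũ method, and Condat et al. (2026) derived the rates of a predictor-corrector method from one Lyapunov inequality. These analyses require a bilinear coupling.

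**Nonlinear coupling:** The closest work is KB, whose proof combines those of Chen et al. (2014) and Hamedani and Aybat (2021). We know of no other proof of their theorem. Podlipnova et al. (2026) obtain optimal oracle complexities for strongly convex-strongly concave problems, using a different, nested method.

**Contracted objectives:** Our minorant of $f$ is, up to an additive constant, the contracted objective of Doikov and Nesterov (2020). It is known that accelerated gradient descent (AGD) is gradient descent on such functions, and that this view is useful for SPPs. See Borodich et al. (2025) and Gasnikov et al. (2026, §4.5).

**Regret analysis:** Bounding a gap by two regrets whose movement terms cancel is the approach of Rakhlin and Sridharan (2013) and Wang et al. (2021). Lemma 3.1 is a standard bound on what Joulani et al. (2017) call the forward regret. Our summation by parts, with its free choice of an extra round, follows their treatment of optimism; see also Flaspohler et al. (2021).

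These tools are not new. Our contribution is to show that they fit the ALPD iterates exactly and give the full theorem of KB with no loss in the constants.

## 2. Notation and Definitions

All norms are Euclidean, and $[r]_+:=\max\{r,0\}$. A function is $L$-smooth if its gradient is $L$-Lipschitz. For a compact set $W$, let $D_W^2:=\frac12\max_{w,w'\in W}\|w-w'\|^2$. We write $z=(x,y)$ and, for any sequence, $\Delta u_t:=u_{t+1}-u_t$. Sums without limits run over $t=1,\dots,K$.

**Problem setting.** The sets $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ are nonempty, compact and convex. The function $f$ is convex and $L_f$-smooth. The function $g$ is $\mu_g$-strongly convex and $L_g$-smooth, with $0<\mu_g\le L_g$.

**Definition 2.1.** Let $Q(\bar z,z):=\mathcal L(\bar x,y)-\mathcal L(x,\bar y)$ and $\operatorname{Gap}(\bar z):=\max_{z\in X\times Y}Q(\bar z,z)$. An $\epsilon$-solution is a point $\bar z\in X\times Y$ with $\operatorname{Gap}(\bar z)\le\epsilon$.

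**Assumption 2.2.** For all $x\in X$ and $y\in Y$:

- $\phi(\cdot,y)$ is convex and $L_{xx}$-smooth;
- $\phi(x,\cdot)$ is concave and $L_{yy}$-smooth;
- $\nabla_y\phi(\cdot,y)$ is $L_{xy}$-Lipschitz.

This is the setting of KB, and it is assumed throughout.

## 3. Technical overview - The projected gradient method

Our only lemma concerns gradient steps on a function that may change at each step. It is proved in Appendix A.

**Lemma 3.1.** *Let $W$ be compact and convex, and let $h_t:W\to\mathbb R$ be $\ell_t$-smooth and $\mu_t$-strongly convex, with $\mu_t\ge0$. Let $u_1\in W$, $c_0=0$, and for $t\ge1$ let $c_t>0$ and*

$$u_{t+1}=\arg\min_{u\in W}\ \langle\nabla h_t(u_t),u\rangle+\tfrac{c_t}{2}\|u-u_t\|^2 .$$

*Then, for every $u\in W$,*

$$\sum[h_t(u_{t+1})-h_t(u)]\le D_W^2\sum[c_t-\mu_t-c_{t-1}]_+-\sum\tfrac{c_t-\ell_t}{2}\|\Delta u_t\|^2-\tfrac{c_K}{2}\|u-u_{K+1}\|^2. \tag{2}$$

The ALPD method differs from this scheme in two ways.

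First, it evaluates $\nabla f$ at an averaged point. That vector is also the gradient at the current iterate of a minorant of $f$ with smoothness constant $L_f/\beta_t$, where $\beta_t$ is the averaging parameter. The weighted average of the values of these minorants along the iterates is exactly the value of $f$ at the output. So acceleration only changes $\ell_t$ in (2).

Second, the dual step uses a prediction of $\nabla_y\phi$. After summation by parts, the prediction errors pair each change of $\nabla_y\phi$ with the next dual step. We append the comparison point to the dual sequence, so that the last term of (2) becomes one more squared step. The negative terms of (2) then complete each pairing to a square.

## 4. The ALPD method for general $\phi$

Algorithm 1 restates Algorithm 2 of KB. The results of this section are proved in Appendix B.

> **Algorithm 1** (ALPD). Choose $z_0=z_1=\bar z_1\in X\times Y$. For $t=1,\dots,K$:
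>
> 1. $\underline x_t=(1-\beta_t^{-1})\bar x_t+\beta_t^{-1}x_t$
> 2. $v_t=(1+\theta_t)\nabla_y\phi(x_t,y_t)-\theta_t\nabla_y\phi(x_{t-1},y_{t-1})$
> 3. $y_{t+1}=\arg\min_{y\in Y}\ \langle\nabla g(y_t)-v_t,y\rangle+\frac1{2\tau_t}\|y-y_t\|^2$
> 4. $x_{t+1}=\arg\min_{x\in X}\ \langle\nabla f(\underline x_t)+\nabla_x\phi(x_t,y_{t+1}),x\rangle+\frac1{2\eta_t}\|x-x_t\|^2$
> 5. $\bar z_{t+1}=(1-\beta_t^{-1})\bar z_t+\beta_t^{-1}z_{t+1}$
>
> Return $\bar z_{K+1}$.

**Step-size conditions.** The step sizes $\eta_t,\tau_t$ and the weights $\gamma_t$ are positive. Condition (9) of KB reads

$$\beta_1=1,\qquad \theta_t=\gamma_{t-1}/\gamma_t,\qquad \beta_t=1+\theta_t\beta_{t-1}\qquad(t\ge2), \tag{3a}$$

$$\theta_t\le\tau_{t-1}/\tau_t\qquad(t\ge2), \tag{3b}$$

$$\tfrac1{2\eta_t}-\tfrac{L_f}{2\beta_t}-\tfrac{L_{xx}}2\ge2\tau_tL_{xy}^2\qquad(t\ge1), \tag{3c}$$

$$\tfrac1{4\tau_t}-\tfrac{L_g}2\ge2\tau_tL_{yy}^2\qquad(t\ge1). \tag{3d}$$

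The value of $\theta_1$ is irrelevant because $z_0=z_1$. Put $a_t:=\gamma_t/\eta_t$ and $b_t:=\gamma_t/\tau_t$, with $a_0=b_0=\gamma_0=0$, and define

$$A_K:=\sum[a_t-a_{t-1}]_+,\qquad B_K:=\sum[b_t-\mu_g\gamma_t-b_{t-1}]_+ .$$

**Theorem 4.1.** *Under (3a)–(3d), for every $K\ge1$,*

$$\operatorname{Gap}(\bar z_{K+1})\le\frac{A_KD_X^2+B_KD_Y^2}{\beta_K\gamma_K}. \tag{4}$$

*In particular, if for $t\ge2$ we also have*

$$\gamma_t\big(\tfrac1{\tau_t}-\mu_g\big)\le\tfrac{\gamma_{t-1}}{\tau_{t-1}},\qquad \tfrac{\gamma_t}{\eta_t}\le\tfrac{\gamma_{t-1}}{\eta_{t-1}}+\tfrac{L_{xx}}2, \tag{5}$$

*then*

$$\operatorname{Gap}(\bar z_{K+1})\le\Big(\frac{\gamma_1}{\beta_K\gamma_K\eta_1}+\frac{KL_{xx}}{\beta_K\gamma_K}\Big)D_X^2+\frac{\gamma_1}{\beta_K\gamma_K\tau_1}D_Y^2. \tag{6}$$

The second assertion is Theorem 4.3 of KB.

### 4.1. Step-size policy for the ALPD method

Set

$$L:=2L_f+8L_{xy}^2/\mu_g,\qquad M:=2\sqrt2L_{yy}+2L_g,\qquad \kappa:=M/\mu_g\ge2 .$$

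We may assume $L>0$, enlarging $L_f$ if necessary. Consider the policy

$$\gamma_t=t,\quad \theta_t=\frac{t-1}t,\quad \beta_t=\frac{t+1}2,\quad \frac1{\eta_t}=\frac Lt+L_{xx},\quad \frac1{\tau_t}=\frac{\mu_g}2\Big(t+\frac{\kappa^2}t\Big). \tag{7}$$

**Proposition 4.2.** *With the policy (7),*

$$\operatorname{Gap}(\bar z_{K+1})\le\frac{2LD_X^2+\kappa MD_Y^2}{K(K+1)}+\frac{2L_{xx}D_X^2}{K+1}. \tag{8}$$

In the complexity bounds below, the diameters are treated as constants.

**Case 1: Semi-linear coupling.** If $L_{xx}=0$, the number of iterations needed for an $\epsilon$-solution is

$$\mathcal O\Big(1+\sqrt{\tfrac{L_f+\kappa(L_{yy}+L_g)}{\epsilon}}+\tfrac{L_{xy}}{\sqrt{\mu_g\epsilon}}\Big).$$

**Case 2: Nonlinear coupling.** If $L_{xx}>0$, this number increases by $\mathcal O(L_{xx}/\epsilon)$.

*Remark 4.3.* These are the complexities stated in KB, with the dependence on $L_g$ and $\kappa$ made explicit. The factor $\kappa$ cannot be replaced by an absolute constant for any policy satisfying (3). Appendix B.3 gives an example.

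*Remark 4.4.* The policy printed in KB uses (3a) with

$$\gamma_1=1,\quad \gamma_t=\tfrac{t+1}2+\kappa\ \ (t\ge2),\quad \tfrac1{\tau_t}=\mu_g\big(\tfrac t2+\kappa\big),\quad \tfrac1{\eta_t}=\tfrac{5L_f+16L_{xy}^2/\mu_g}{t+1}+L_{xx}. \tag{9}$$

It satisfies (3), but the first inequality of (5) fails at $t=2$. The bound (4) still applies and gives the rate $\mathcal O(1/K^2+L_{xx}/K)$; see Appendix B.4.

## 5. The Inexact ALPD method for general $\phi$

The inexact method (Algorithm 3 of KB) changes only line 4. It takes any $x_{t+1}\in X$ with $m_t(x_{t+1})\le\min_Xm_t+\delta_t$, where

$$m_t(u):=\langle\nabla f(\underline x_t),u\rangle+\phi(u,y_{t+1})+\tfrac1{2\eta_t}\|u-x_t\|^2 .$$

### 5.1. Complexity analysis of the Inexact ALPD method

**Outer loop.** The following result is proved in Appendix C.

**Theorem 5.1.** *Assume (3), with the term $L_{xx}/2$ deleted from (3c). Let $e_t:=\delta_t+2D_X\sqrt{\delta_t/\eta_t}$. Then the inexact method satisfies*

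$$\operatorname{Gap}(\bar z_{K+1})\le\frac{A_KD_X^2+B_KD_Y^2+\sum\gamma_te_t}{\beta_K\gamma_K}. \tag{10}$$

If (5) also holds without its $L_{xx}$ term, then $A_K=a_1$ and $B_K\le b_1$. This gives Theorem 5.1 of KB, except that they print $D_X^2$ in place of $D_X$ in $e_t$. We read that as a misprint, since their Lemma A.1 gives the first power, and we claim only (10).

Suppose $D_X>0$. Use (7), but with $\eta_t=t/L$, and take $\delta_t=LD_X^2t^{-7/2}$. The verification in Appendix B.2 applies with $L_{xx}$ replaced by $0$. Moreover, $\gamma_te_t=LD_X^2(t^{-5/2}+2t^{-5/4})$ is summable. Hence

$$K=\mathcal O\big(1+\sqrt{(L+\kappa M)/\epsilon}\big)$$

evaluations of $\nabla f$, $\nabla g$ and $\nabla_y\phi$ give an $\epsilon$-solution.

**Inner loop.** Like KB, we use the standard guarantee for AGD (Nesterov, 2004, §2.2; Lan, 2020, §3.3). A $\lambda$-strongly convex, $\Lambda$-smooth function can be minimized over $X$ to accuracy $\delta$ with $\mathcal O\big(\sqrt{\Lambda/\lambda}\,\log(2+\Lambda D_X^2/\delta)\big)$ gradients and projections.

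For $m_t$ we have $\lambda=L/t$ and $\Lambda=L_{xx}+L/t$. Up to a logarithmic factor, the total number of evaluations of $\nabla_x\phi$ is therefore $\mathcal O(K+K^{3/2}\sqrt{L_{xx}/L})$. In the regime $K=\mathcal O(\sqrt{L/\epsilon})$ considered by KB, this is

$$\tilde{\mathcal O}\big(\sqrt{L/\epsilon}+L_{xx}^{1/2}L^{1/4}\epsilon^{-3/4}\big),$$

which recovers the $\epsilon^{-3/4}$ complexity in their Theorem 5.2.

## 6. Conclusion

The ALPD method consists of two projected gradient sequences on changing functions. Its convergence theorem follows from the basic estimate for such sequences, one summation by parts and one completed square. The argument also removes two step-size conditions and extends to inexact primal steps.

# Appendix

## A. General Analysis of the projected gradient method

*Proof of Lemma 3.1.* Smoothness and strong convexity at $u_t$ give

$$h_t(u_{t+1})-h_t(u)\le\langle\nabla h_t(u_t),u_{t+1}-u\rangle+\tfrac{\ell_t}2\|\Delta u_t\|^2-\tfrac{\mu_t}2\|u-u_t\|^2 .$$

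By the optimality condition for $u_{t+1}$, the inner product is at most

$$c_t\langle\Delta u_t,u-u_{t+1}\rangle=\tfrac{c_t}2\big(\|u-u_t\|^2-\|u-u_{t+1}\|^2-\|\Delta u_t\|^2\big).$$

Sum over $t$. For $t\le K$, the quantity $\frac12\|u-u_t\|^2\in[0,D_W^2]$ has coefficient $c_t-\mu_t-c_{t-1}$. This gives (2). ∎

## B. General Analysis of Algorithm 1 (ALPD)

### B.1. Proof of Theorem 4.1

Let $\Gamma_t:=\gamma_1+\dots+\gamma_t$ and $\Gamma_0:=0$. Condition (3a) says that $\beta_t\gamma_t=\Gamma_t$, so $\bar z_{K+1}=\Gamma_K^{-1}\sum\gamma_tz_{t+1}$. Condition (3b) says that $b_{t-1}\le b_t$.

Fix $z=(x,y)\in X\times Y$. The method stops at $y_{K+1}$, so we are free to **define $y_{K+2}:=y$**. Write $G_t:=\nabla_y\phi(x_t,y_t)$.

**Step 1: the surrogates.** For $u\in X$, let

$$f_t(u):=\Gamma_t\,f\Big(\frac{\Gamma_{t-1}\bar x_t+\gamma_tu}{\Gamma_t}\Big)-\Gamma_{t-1}f(\bar x_t).$$

This function is convex and $(\gamma_tL_f/\beta_t)$-smooth. The chain rule, convexity of $f$ and telescoping give, respectively,

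$$\nabla f_t(x_t)=\gamma_t\nabla f(\underline x_t),\qquad f_t\le\gamma_tf,\qquad \sum f_t(x_{t+1})=\Gamma_Kf(\bar x_{K+1}). \tag{11}$$

Lines 4 and 3 of Algorithm 1 are thus exactly the steps of Lemma 3.1 for

$$p_t:=f_t+\gamma_t\phi(\cdot,y_{t+1})\ \text{ with } c_t=a_t,\qquad q_t:=\gamma_t\big(g-\langle v_t,\cdot\rangle\big)\ \text{ with } c_t=b_t .$$

For $p_t$ we have $\mu_t=0$ and $\ell_t=\gamma_t(L_f/\beta_t+L_{xx})$. The lemma and (3c) give

$$R_X:=\sum[p_t(x_{t+1})-p_t(x)]\le A_KD_X^2-\sum2\gamma_t\tau_tL_{xy}^2\|\Delta x_t\|^2. \tag{12}$$

For $q_t$ we have $\mu_t=\gamma_t\mu_g$ and $\ell_t=\gamma_tL_g$. By (3d) and (3b), $\frac{b_t-\ell_t}2\ge2\gamma_t\tau_tL_{yy}^2+\frac{b_{t-1}}4$. The last term of (2) is $-\frac{b_K}2\|\Delta y_{K+1}\|^2$. Hence

$$R_Y:=\sum[q_t(y_{t+1})-q_t(y)]\le B_KD_Y^2-\sum\Big(2\gamma_t\tau_tL_{yy}^2\|\Delta y_t\|^2+\tfrac{b_t}4\|\Delta y_{t+1}\|^2\Big). \tag{13}$$

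**Step 2: the gap.** We have

$$\begin{aligned}
\Gamma_KQ(\bar z_{K+1},z)
&\le\sum\Big(f_t(x_{t+1})-f_t(x)+\gamma_t\big[\phi(x_{t+1},y)-\phi(x,y_{t+1})+g(y_{t+1})-g(y)\big]\Big)\\
&\le R_X+R_Y+\sum\gamma_t\langle G_{t+1}-v_t,\,y-y_{t+1}\rangle\\
&=R_X+R_Y+\sum\gamma_t\langle\Delta G_t,\Delta y_{t+1}\rangle .
\end{aligned} \tag{14}$$

The first line uses (11) for $f$, and Jensen's inequality for $\phi$ and $g$. The second uses the concavity bound $\phi(x_{t+1},y)\le\phi(x_{t+1},y_{t+1})+\langle G_{t+1},y-y_{t+1}\rangle$. The third is summation by parts, since line 2 of the algorithm says that

$$\gamma_t(G_{t+1}-v_t)=\gamma_t\Delta G_t-\gamma_{t-1}\Delta G_{t-1}.$$

There are no boundary terms, because $\Delta G_0=0$ and $y-y_{K+2}=0$.

**Step 3: the square.** Assumption 2.2 gives $\|\Delta G_t\|^2\le2L_{xy}^2\|\Delta x_t\|^2+2L_{yy}^2\|\Delta y_t\|^2$. Substituting (12) and (13) into (14), we get

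$$\begin{aligned}
\Gamma_KQ(\bar z_{K+1},z)-A_KD_X^2-B_KD_Y^2
&\le\sum\gamma_t\Big(\langle\Delta G_t,\Delta y_{t+1}\rangle-\tau_t\|\Delta G_t\|^2-\tfrac1{4\tau_t}\|\Delta y_{t+1}\|^2\Big)\\
&=-\sum\tfrac{b_t}4\,\|\Delta y_{t+1}-2\tau_t\Delta G_t\|^2\ \le\ 0 .
\end{aligned}$$

Since $z$ was arbitrary, (4) follows. Under (5) we have $A_K\le a_1+(K-1)L_{xx}/2$ and $B_K\le b_1$, which gives (6). ∎

### B.2. Proof of Proposition 4.2

Condition (3a) is immediate, and (3b) holds because $b_t=\frac{\mu_g}2(t^2+\kappa^2)$ increases. Since $\beta_t\ge t/2$ and $\tau_t\le2/(\mu_gt)$,

$$L_f/\beta_t+4\tau_tL_{xy}^2\le L/t, \tag{15}$$

which is (3c). Condition (3d) is equivalent to $\tau_t^{-1}(\tau_t^{-1}-2L_g)\ge8L_{yy}^2$, so it holds whenever $\tau_t^{-1}\ge M$. For (7), this follows from $t+\kappa^2/t\ge2\kappa$.

Next, $a_t=L+tL_{xx}$ for $t\ge1$, so $A_K=L+KL_{xx}$. For $t\ge2$ we have $b_t-b_{t-1}\le\mu_gt$, so $B_K=[b_1-\mu_g]_+\le\kappa M/2$. Inserting these values and $\beta_K\gamma_K=K(K+1)/2$ into (4) gives (8). ∎

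### B.3. The example for Remark 4.3

Given $K$, take $X=\{0\}$, $Y=[-1,1]^2$, $f=0$, $g(y)=\frac12\|y\|^2$ and $\phi(x,y)=-\frac K2(y^{(1)})^2$. Start at $y_1=(0,1)$. Here $L_{yy}=K$ and $L_g=\mu_g=1$, and the other constants vanish.

Condition (3d) forces $\tau_t\le1/(2K)$. The first coordinate of $y_t$ stays zero, so $v_t=0$ and $y_{t+1}=(1-\tau_t)y_t$. The second coordinate of each of $y_2,\dots,y_{K+1}$ is therefore at least $1/2$. Thus $\operatorname{Gap}(\bar z_{K+1})=\frac12\|\bar y_{K+1}\|^2\ge\frac18$, whereas $(L_{yy}+L_g)/K^2\to0$. ∎

### B.4. Proof of Remark 4.4

In (9), both $\gamma_t$ and $1/\tau_t$ increase, and $1/\tau_t\ge M$. This gives (3b) and (3d).

For $2\le s\le t$ we have $\gamma_s/\gamma_t\ge s/t$. Hence $\beta_t=\Gamma_t/\gamma_t\ge\frac{t+1}2-\frac1t\ge\frac t2$ for $t\ge2$, while $\beta_1=1$. Also $\tau_t\le2/(\mu_gt)$, so (15) holds. Since $L/t\le2L/(t+1)\le1/\eta_t-L_{xx}$, we obtain (3c).

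Direct computation gives

$$\frac{b_t-\mu_g\gamma_t-b_{t-1}}{\mu_g}=\begin{cases}\kappa-\frac12,&t=1,\\ (\kappa+1)(\kappa-\frac12),&t=2,\\ -\frac12,&t\ge3.\end{cases}$$

So (5) fails at $t=2$, but $B_K\le2\kappa M$. For $t\ge3$ we have $a_t-a_{t-1}\le L_{xx}/2$, so $A_K\le a_1+a_2+KL_{xx}/2$. Finally, $\Gamma_K\ge K^2/4$, and (4) gives the stated rate. ∎

## C. General Analysis of the Inexact ALPD method

*Proof of Theorem 5.1.* In Appendix B.1, line 4 and condition (3c) were used only to prove (12). It therefore suffices to prove (12) with $\sum\gamma_te_t$ added to its right side.

We first derive the usual inexact three-point inequality. Let $\hat x$ minimize $m_t$ over $X$. Since $m_t$ is $(1/\eta_t)$-strongly convex, $\|x_{t+1}-\hat x\|\le\sqrt{2\eta_t\delta_t}$, and

$$m_t(x_{t+1})-m_t(x)\le\delta_t-\tfrac1{2\eta_t}\|x-\hat x\|^2\le e_t-\tfrac1{2\eta_t}\|x-x_{t+1}\|^2. \tag{16}$$

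The second inequality uses $\|x-\hat x\|^2\ge\|x-x_{t+1}\|^2-2\sqrt2D_X\|x_{t+1}-\hat x\|$.

By convexity and smoothness of $f_t$,

$$f_t(x_{t+1})-f_t(x)\le\gamma_t\langle\nabla f(\underline x_t),x_{t+1}-x\rangle+\tfrac{\gamma_tL_f}{2\beta_t}\|\Delta x_t\|^2 .$$

Add $\gamma_t$ times (16) and apply the modified condition (3c). This gives

$$p_t(x_{t+1})-p_t(x)\le\tfrac{a_t}2\big(\|x-x_t\|^2-\|x-x_{t+1}\|^2\big)-2\gamma_t\tau_tL_{xy}^2\|\Delta x_t\|^2+\gamma_te_t .$$

The first terms on the right sum to at most $A_KD_X^2$, as in Appendix A. This is the required form of (12). ∎
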